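# A Short Proof of Universal Approximation by Differences of log-sum-exp Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore, Gaubert and Possieri showed that differences of two log-sum-exp functions with rational parameters approximate every continuous function on a compact convex set. We prove this theorem with one explicit formula and one estimate. The formula is the logarithm of a weighted mean, with one weight for each ball in a finite cover of the domain. The proof uses no convex analysis, no earlier approximation theorem, no zero-temperature limit and no rounding of parameters. It applies to every compact set and every rational temperature. Approximation of finite data and approximation by subtraction-free expressions follow at once.

## I. Introduction

### A. Motivation

A Difference-LSE network subtracts the outputs of two log-sum-exp networks. Its output is smooth and comes with an explicit decomposition as a difference of convex functions, which is useful when a trained model has to be minimized. The architecture was introduced by Calafiore, Gaubert and Possieri [1]. Their main result [1, Theorem 2] says that these networks, with rational parameters and temperature $1/p$ for some positive integer $p$, approximate any continuous function uniformly on a compact convex set.

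The argument in [1] has four stages:

1. The target is split into two convex functions.
2. Each is approximated by [2, Theorem 2], whose proof uses subgradients, Moreau–Yosida regularization, the theorems of Ascoli and Dini, and a zero-temperature limit.
3. The parameters are rounded by means of a perturbation bound.
4. A nesting lemma brings the two networks to a common temperature.

The first stage also needs a small repair in the arXiv version. Differences of convex functions are dense among the continuous functions, which suffices, but the exact decomposition asserted there need not exist (see Example 1).

### B. Contribution

We give a proof that needs none of these stages. To approximate $\phi$, cover its domain by finitely many balls on each of which $\phi$ is nearly constant. Give each ball a Gaussian weight that exceeds $1$ inside the ball and is at most $1$ outside. When the Gaussians are steep, the weighted mean of the local values of $e^{\phi}$ is close to $e^{\phi}$. All the Gaussians have the same quadratic part, which cancels from the mean. The logarithm of the mean is therefore exactly a Difference-LSE network.

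Only continuity and compactness are used. The parameters come out rational because the balls and the local values can be chosen rational at the outset.

### C. Related work

We know of two other routes to the theorem, both of which start from an existing density result. The first takes the density of differences of max-affine functions [3, Theorem 4.3], smooths the two maxima, and rounds the parameters. The second is due to Lee and Jo [4, Theorem 4.1 and Appendix A.4], who work on an interval with real parameters. They approximate the target by a polynomial using the Weierstrass theorem, and the polynomial by a difference $U-V$ of positive exponential sums. They then approximate $U-V$ by $j\log(1+U/j)-j\log(1+V/j)$ for a large integer $j$. Their argument already works at temperature $1$. With the Stone–Weierstrass theorem and a rounding step, it extends to the full statement. Our proof replaces such chains of approximations by a single direct estimate.

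The ingredients of the construction are known. Normalized kernel means go back to Nadaraya, Watson and Shepard [5]–[7], and the cancellation that turns normalized Gaussians into a softmax of affine functions is standard for mixtures of experts [8]. The closest arguments appear in work on attention layers, by Liu, Hu, Song and Liu [9] and by Shi and Liao [10], who approximate functions by softmax means. For instance, the proof of [10, Lemma 3] covers the domain by balls of a common radius and separates near from far centers at twice that radius.

We make two changes to this scheme. Applying it to $e^{\phi}$ makes both sums positive, so their logarithms are log-sum-exp functions. Scaling each weight to equal $1$ on the boundary of its own ball allows any finite cover by balls, so uniform continuity, a common radius and a separate near/far threshold become unnecessary. The resulting exponents are those of power diagrams [11]. Taking high powers of a function that exceeds $1$ only on a chosen neighborhood is an old device, familiar from Lebesgue's proof of the completeness of the trigonometric system.

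## II. Notation and technical preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. A *rational ball* is an open ball with center in $\mathbb{Q}^n$ and positive rational radius. The rational balls form a base for the topology of $\mathbb{R}^n$. Compact sets are assumed nonempty, and $\exp$ and $\log$ act entrywise on vectors.

### A. Log-sum-exp functions and their differences

The following classes are those of [1], [2].

**Definition 1.** For $T>0$, the class $\mathrm{LSE}_T$ consists of the functions

$$
\mathbf{x}\mapsto T\log\sum_{k=1}^{N}\exp\left(\frac{\langle\boldsymbol{\alpha}_k,\mathbf{x}\rangle+\beta_k}{T}\right),
$$

where $N\geq 1$, $\boldsymbol{\alpha}_k\in\mathbb{R}^n$ and $\beta_k\in\mathbb{R}$. The class $\mathrm{DLSE}_T$ consists of the differences of two such functions. A difference has *rational parameters* if $T$ is rational and, in both terms, all the slopes $\boldsymbol{\alpha}_k$ and biases $\beta_k$ are rational.

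### B. Posynomials

A *posynomial* is a finite sum $\sum_k c_k\mathbf{z}^{\boldsymbol{\alpha}_k}$ on $\mathbb{R}^n_{>0}$, where $c_k>0$ and $\mathbf{z}^{\boldsymbol{\alpha}}=z_1^{\alpha_1}\cdots z_n^{\alpha_n}$. Posynomials form the class $\mathrm{GPOS}_1$ of [1]. In that paper's convention, their parameters are rational when all $\boldsymbol{\alpha}_k$ and $\log c_k$ are rational. They are needed only in Section IV.

## III. The universal approximation theorem

### A. Approximation of continuous functions

Taking $\mathcal{K}$ convex and $T=1/p$, for any positive integer $p$, in the next statement gives [1, Theorem 2].

**Theorem 1 (Universal approximation by $\mathrm{DLSE}_T$).** *Let $\mathcal{K}\subset\mathbb{R}^n$ be compact and let $\phi:\mathcal{K}\to\mathbb{R}$ be continuous. For every $\varepsilon>0$ and every rational $T>0$, there is $f\in\mathrm{DLSE}_T$ with rational parameters such that $|f(\mathbf{x})-\phi(\mathbf{x})|\leq\varepsilon$ for all $\mathbf{x}\in\mathcal{K}$.*

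*Proof.* Suppose first that $T=1$, and put $\eta=(1-e^{-\varepsilon})/2$. By continuity, each point of $\mathcal{K}$ lies in a rational ball $B$ such that $|e^{b-\phi}-1|\leq\eta$ on $B\cap\mathcal{K}$ for some $b\in\mathbb{Q}$. Cover $\mathcal{K}$ by finitely many such balls $B_1,\dots,B_N$, with centers $\mathbf{a}_k$, radii $r_k$ and values $b_k$. For a positive integer $m$, define

$$
w_k(\mathbf{x})=e^{m(r_k^2-\|\mathbf{x}-\mathbf{a}_k\|^2)},
\qquad
f(\mathbf{x})=\log\frac{\sum_k e^{b_k}w_k(\mathbf{x})}{\sum_k w_k(\mathbf{x})}.
\tag{1}
$$

The factor $e^{-m\|\mathbf{x}\|^2}$ cancels from the fraction, leaving

$$
f(\mathbf{x})=\log\sum_k e^{\langle\boldsymbol{\alpha}_k,\mathbf{x}\rangle+\beta_k+b_k}-\log\sum_k e^{\langle\boldsymbol{\alpha}_k,\mathbf{x}\rangle+\beta_k},
\tag{2}
$$

where $\boldsymbol{\alpha}_k=2m\mathbf{a}_k$ and $\beta_k=m(r_k^2-\|\mathbf{a}_k\|^2)$. Thus $f\in\mathrm{DLSE}_1$, with rational parameters.

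By compactness, the constants

$$
c=\min_{\mathbf{x}\in\mathcal{K}}\max_k\big(r_k^2-\|\mathbf{x}-\mathbf{a}_k\|^2\big),
\qquad
C=\max_{\mathbf{x}\in\mathcal{K}}\sum_k\big|e^{b_k-\phi(\mathbf{x})}-1\big|
$$

exist. They do not depend on $m$, and $c>0$ because the balls cover $\mathcal{K}$. For every $\mathbf{x}\in\mathcal{K}$,

$$
\big|e^{f(\mathbf{x})-\phi(\mathbf{x})}-1\big|
\leq\frac{\sum_k\big|e^{b_k-\phi(\mathbf{x})}-1\big|\,w_k(\mathbf{x})}{\sum_k w_k(\mathbf{x})}
\leq\eta+Ce^{-mc}.
\tag{3}
$$

Indeed, the terms with $\mathbf{x}\in B_k$ together contribute at most $\eta$. The other terms have $w_k(\mathbf{x})\leq 1$, while the denominator is at least $e^{mc}$.

Choose $m$ with $Ce^{-mc}\leq\eta$. On $\mathcal{K}$, the function $e^{f-\phi}$ then lies between $1-2\eta=e^{-\varepsilon}$ and $1+2\eta=2-e^{-\varepsilon}\leq e^{\varepsilon}$. Hence $|f-\phi|\leq\varepsilon$.

For any other rational $T>0$, approximate $\phi/T$ within $\varepsilon/T$ as above and multiply (2) by $T$. The result belongs to $\mathrm{DLSE}_T$, with rational slopes $T\boldsymbol{\alpha}_k$ and rational biases $T(\beta_k+b_k)$ and $T\beta_k$. ∎

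The centers need not belong to $\mathcal{K}$, so domains with empty interior or with no rational points require no separate treatment. The two networks in (2) share their slopes, and each has one hidden node per ball.

*Example 1.* Let $\phi(x)=\sqrt{|x|}$ on $[-1,1]$. Convex functions are locally Lipschitz at interior points, and $\phi$ is not Lipschitz near $0$. Thus $\phi$ is not a difference of convex functions, but the construction applies to it directly.

For a positive integer $s$ and integers $|k|\leq s^2$, take

$$
a_k=k/s^2,\qquad r_k=1/s^2,\qquad b_k=\lfloor\sqrt{|k|}\rfloor/s,\qquad m=4s^5.
$$

After a common factor is removed, (2) reads

$$
f(x)=\log\sum_{|k|\leq s^2}e^{8s^3kx-4sk^2+b_k}-\log\sum_{|k|\leq s^2}e^{8s^3kx-4sk^2}.
$$

Here $|b_k-\phi|\leq 2/s$ on $B_k\cap[-1,1]$, $c=3/(4s^4)$, and $C\leq(e-1)(2s^2+1)$. Estimate (3), with $e^{2/s}-1$ in place of $\eta$, gives

$$
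|e^{f-\phi}-1|\leq e^{2/s}-1+(e-1)(2s^2+1)e^{-3s}.
$$

The uniform error on $[-1,1]$ is therefore $O(1/s)$ as $s\to\infty$.

### B. Data approximation

Since Theorem 1 does not require convexity, [1, Corollary 2] follows without triangulating the data.

**Corollary 1 (Finite data).** *Let $\mathbf{x}_1,\dots,\mathbf{x}_M\in\mathbb{R}^n$ be distinct, and let $y_1,\dots,y_M\in\mathbb{R}$. For every $\varepsilon>0$ and every rational $T>0$, some $f\in\mathrm{DLSE}_T$ with rational parameters satisfies $|f(\mathbf{x}_i)-y_i|\leq\varepsilon$ for all $i$.*

*Proof.* A finite set is compact, and every function on it is continuous. ∎

## IV. Positive functions on the positive orthant

A ratio of polynomials with positive coefficients is a *subtraction-free expression*: it is built from the variables and positive constants by addition, multiplication and division. In logarithmic coordinates, (2) yields such a ratio.

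**Corollary 2 (Subtraction-free approximation).** *Let $\ell$ be a positive continuous function on a compact set $\mathcal{R}\subset\mathbb{R}^n_{>0}$. For every $\tilde\varepsilon>0$, there are polynomials $P$ and $Q$, each a posynomial with rational parameters, such that*

$$
\frac{|\ell-P/Q|}{\min(\ell,P/Q)}\leq\tilde\varepsilon\qquad\text{on }\mathcal{R}.
$$

*Proof.* Apply the proof of Theorem 1 with $T=1$, $\mathcal{K}=\log\mathcal{R}$, $\phi=\log\circ\,\ell\circ\exp$ and $\varepsilon=\log(1+\tilde\varepsilon)$. Every sufficiently large $m$ works, so we may choose one for which all the vectors $\boldsymbol{\alpha}_k=2m\mathbf{a}_k$ have integer entries. By (2),

$$
e^{f(\log\mathbf{z})}=\frac{\sum_k e^{\beta_k+b_k}\,\mathbf{z}^{\boldsymbol{\alpha}_k}}{\sum_k e^{\beta_k}\,\mathbf{z}^{\boldsymbol{\alpha}_k}}.
$$

Multiply the numerator and denominator by a monomial that clears the negative exponents, and call the results $P$ and $Q$. The bound follows from the identity $|u-v|/\min(u,v)=e^{|\log u-\log v|}-1$ for $u,v>0$. ∎

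This gives [1, Theorem 3] with $T=1$. It also gives [1, Corollary 4] without the fractional powers that appear there. In one variable, the density of rational functions with positive coefficients is classical; see Borwein [12], who derives it from a theorem of Meissner.

## V. Conclusions

The logarithm of a weighted mean of positive constants, with Gaussian weights of a common width, is a Difference-LSE network. This observation and a finite cover by rational balls prove the universal approximation theorem of [1], including the rationality of the parameters, on every compact set and at every rational temperature.
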